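# Rigidity of Chaotic Reservoirs and the Limits of Reducing Them by Time Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time delays in the output layer are used to shrink reservoir computers, following the rule that one lag is worth one neuron. We show that this rule fails for the autonomous dynamics of generic chaotic reservoirs. We consider tanh networks without leakage or bias, and ask a fixed delayed architecture to match the leading Lyapunov exponents of the periodic orbits of an $m$-neuron network, to arbitrary accuracy and on nondegenerate cycles. For almost every weight matrix whose network has a horseshoe, doing so in real time takes at least $m$ neurons, however many delays are used. If a fixed slowdown is allowed, it still takes at least $m^2$ weights. The latter bound is asymptotically sharp: with slowdown $O(m^3)$, one neuron with $(1+o(1))m^2$ constant output weights reproduces every $m$-neuron network, without an external mask or clock. The lower bounds rest on a transcendence theorem for the periodic points of tanh networks.

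---

Reservoir computing (RC) has become a standard tool for learning a dynamical system from a time series [1]. A recurrent network is driven by the data, a linear output is fitted, and the output is then fed back as the input. When this succeeds, the resulting autonomous system recovers even the Lyapunov exponents of the source [2]. The networks involved are large, and much effort has gone into making them smaller.

One way is to let the output layer read past states of the neurons [3–5]. Duan *et al.* [5] supported this construction with embedding theory. They argued that $q$ neurons contributing $d$ lagged values in total compute as well as $m\approx d$ neurons without delay, and they gave an example in which $q=1$ suffices. An embedding, however, only says that the lagged values determine the state. It does not say which dynamics a linear feedback of those values can generate. Two questions therefore remain: "Can delays remove neurons while keeping the autonomous dynamics?" and "If so, how many lags are needed?"

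Several lines of work come close. Linear prediction from infinitely many lags has been characterized spectrally [6]. Minimality theorems show that the input–output map of a tanh network essentially determines its weights [7–9], but they compare networks through shared inputs and outputs, which two autonomous systems in unrelated coordinates do not have. In the other direction, one delayed node can emulate a network if its input or feedback is modulated from outside [10,11]. One threshold neuron with constant weights can interleave several sequences [12] and simulate threshold circuits [13]. Closest in spirit to our lower bounds is the independence of multipliers in complex dynamics [14,15]. Those theorems concern algebraic maps and do not cover tanh networks or delays.

In this Letter, we answer both questions for generic chaotic reservoirs. We first prove that, in real time, no fixed number of delays makes up for the loss of even one neuron. We then allow the smaller network to run more slowly, and show that the number of lags needed by a single neuron is $(1+o(1))m^2$.

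We begin with the model analyzed in [5], with leakage factor one and activation $\tanh$. Closing the loop of a standard RC with $m$ neurons gives the map
$$
f_W(x)=\tanh(Wx),\qquad W=W_{\rm res}+W_{\rm in}W_{\rm out}\in\mathbb R^{m\times m}.
$$
Closing the loop of a time-delayed RC with $q$ neurons gives
$$
r_{k+1}=\tanh\big(W_{\rm res}r_k+W_{\rm in}W_{\rm out}\tilde r_k\big). \tag{1}
$$
Here $\tilde r_k\in\mathbb R^d$ lists $r_{i,k},r_{i,k-\tau},\dots,r_{i,k-(d_i-1)\tau}$ for each neuron $i$, with $d=\sum_i d_i$, and the signal fed back has dimension $n$. We call $(q,n,\tau,d_1,\dots,d_q)$ an *architecture*, and write $F$ for the map that (1) induces on histories. The number of weights is $N=q^2+n(q+d)$. For $q=1$ they enter only through $d$ coefficients, and we put $N=d$. All weights may be tuned, and $n$ is arbitrary, so networks with delayed internal couplings are included.

To compare $F$ with $f_W$ without choosing coordinates, we use periodic orbits. The *multipliers* of a cycle $\gamma$ of period $p$ are the eigenvalues of $Df_W^p$ at one of its points. Let $\rho(\gamma)$ be their largest modulus, so that $p^{-1}\log\rho(\gamma)$ is the leading Lyapunov exponent. A *horseshoe* is a compact invariant hyperbolic set on which $f_W$ is conjugate to an irreducible subshift of finite type with positive entropy. Horseshoes occur on a nonempty open set of matrices for every $m\ge2$.

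**Definition.** An architecture *reproduces* a horseshoe $\Lambda$ *with slowdown* $P\in\mathbb N$ if the following holds. Given finitely many cycles $\gamma_e\subset\Lambda$, of periods $p_e$, and given $\varepsilon>0$, there is one choice of weights for which each $F^{Pp_e}$ has a fixed point that

- is nondegenerate, meaning that no multiplier equals $1$, and
- has a multiplier whose modulus is within $\varepsilon$ of $\rho(\gamma_e)$.

Real time is the case $P=1$. The requirement is weak: no encoder or decoder is specified, and the weights may diverge as $\varepsilon\to0$. It is met whenever $f_W$ near $\Lambda$ is $C^1$-conjugate to $F^P$ on a transversally attracting invariant manifold. It is also met if this holds for maps that converge to $f_W$ in $C^1$.

**Theorem 1.** *For each $m$ there is a Lebesgue null set $\mathcal N\subset\mathbb R^{m\times m}$ with the following property. If $W\notin\mathcal N$ and an architecture reproduces a horseshoe of $f_W$ with slowdown $P$, then*
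$$
qP\ge m\qquad\text{and}\qquad N\ge m^2 .
$$
*In particular, real-time reproduction needs $q\ge m$ neurons, whatever the number and length of the delays.*

All proofs are in the Supplemental Information (SI). The idea is to regard the periodic points of $f_W$ as functions of $W$. Ax's theorem [16] implies that their coordinates are algebraically independent, so a cycle of period $p$ carries $mp$ independent transcendental functions. We show that the leading exponent and its derivatives with respect to $W$ determine all of them algebraically. The matching cycle of (1) evaluates $\tanh$ only $qPp$ times. More delays supply more weights, but these are shared by exponentially many cycles and cannot cover a deficit in each.

The exceptional set is avoided by ordinary training.

**Corollary.** *Fix the training data, the initial state, $W_{\rm in}$ and a ridge coefficient $\beta>0$. Draw $W_{\rm res}$ from a distribution with a density on $\mathbb R^{m\times m}$, and fit $W_{\rm out}$ by ridge regression. With probability one, Theorem 1 applies to every horseshoe of the trained RC.*

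For example, suppose such an RC has 200 neurons and acquires a horseshoe. No delayed architecture with 199 neurons reproduces it in real time. The architecture with 40 neurons, 5 lags each and $n=3$ used in [5] has $N=2320<200^2$, so it fails at every slowdown. Some complexity assumption is necessary here. If $\|W\|<1$, the origin is the only cycle, and one neuron with $m$ lags matches all its multipliers through a companion matrix.

The bound $q\ge m$ is attained by $f_W$ itself. We next show that the bound $N\ge m^2$ is attained asymptotically by a single neuron, with only the output layer tuned.

**Theorem 2.** *For $m\ge4$ there are integers $d=(1+o(1))m^2$, $P=(2+o(1))m^3$ and $k_1,\dots,k_m$, depending only on $m$, with the following property. Take $q=n=\tau=1$ in (1), with any $W_{\rm res}$ and any $W_{\rm in}\neq0$. For every $W\in\mathbb R^{m\times m}$, every finite set of hyperbolic cycles of $f_W$, every horizon $t_*$ and every $\varepsilon>0$, there is $W_{\rm out}\in\mathbb R^{1\times d}$ such that:*

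*(a) For each given cycle, of period $p$, the map $F^{Pp}$ has a hyperbolic fixed point with $m$ multipliers within $\varepsilon$ of those of the cycle. Its other multipliers have modulus less than $\varepsilon$.*

*(b) For each $x\in[-1,1]^m$, some initial history gives $|r_{k_i+(t-1)P}-(f_W^t x)_i|<\varepsilon$ for $1\le i\le m$ and $1\le t\le t_*$.*

Thus, for almost every $W$ with a horseshoe, *the least number of lags with which one neuron reproduces it, at some fixed slowdown, lies between $m^2$ and $(1+o(1))m^2$.* In the construction, two large weights make the neuron generate its own mask. The samples left unsaturated sit on a set with distinct differences, so each lag addresses one connection of a virtual network. All but a vanishing fraction of the lags store an entry of $W$.

These results have limits. Theorem 1 gives a positive error floor for each architecture, but does not estimate it, and the floor may shrink as $d$ grows. It is therefore compatible with the finite-accuracy experiments of [3–5] and with embedding statements about driven reservoirs. It does not exclude a merely topological conjugacy. The Corollary does not cover sparse matrices or matrices normalized to an exact spectral radius. Theorem 2 uses large, finely tuned weights, and we do not claim that regression finds them or that its slowdown is optimal.

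In conclusion, neurons and delays are different resources for a generic chaotic tanh reservoir. Reproducing its periodic-orbit exponents to arbitrary accuracy takes $m$ evaluations of the nonlinearity per original time step and $m^2$ stored weights. Delay lines can store the weights with asymptotically no waste, but they cannot supply the evaluations.

---

## Supplemental Information

### S1. Independence of periodic points

In Secs. S1 and S2, $\mathcal U$ is a connected open set of invertible matrices. On it we are given $E$ cycles of a common period $p\ge3$,
$$
x^e_k=\tanh(Wx^e_{k-1}),\qquad k\in\mathbb Z/p,\quad 1\le e\le E,
$$
such that the $2pE$ points $\pm x^e_k$ are distinct. The points, and the squared spectral radii $\mu_e=\rho(\gamma_e)^2$, are assumed to be real analytic in $W$.

We work in the field $\mathcal M$ of quotients of real analytic functions on $\mathcal U$. Write $\partial_{ij}=\partial/\partial W_{ij}$ and $\mathbb K=\mathbb R(W)$. We repeatedly use one elementary fact, obtained by differentiating a minimal polynomial: if a function is algebraic over $\mathbb R(g_1,\dots,g_s)$, its gradient lies in the span of the gradients of the $g_i$.

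We use Ax's theorem [16, Theorem 3] in the following form. *If $z_1,\dots,z_L$ are analytic on $\mathcal U$ and no nontrivial rational combination of them is constant, then*
$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(z_1,\dots,z_L,e^{z_1},\dots,e^{z_L})\ge L+\operatorname{rank}(\partial_{ij}z_a).
$$

**Lemma 1.** *The $mpE$ coordinates of the points $x^e_k$ are algebraically independent over $\mathbb K$.*

*Proof.* Put $u^e_k=\operatorname{artanh}x^e_k=Wx^e_{k-1}$. Among the coordinates of these vectors, choose a maximal family $z_1,\dots,z_L$ that is rationally independent modulo constants. Every coordinate of every $u^e_k$ is then a real affine function of $z$.

Let $s$ be the rank of the gradients of the $z_a$. By Ax's theorem, $\mathbb R(z,e^{2z})$ has transcendence degree at least $L+s$. Adjoin $m^2-s$ entries of $W$ whose gradients complete the span. Each raises the degree by one, so
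$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(W,z,e^{2z})\ge L+m^2 .
$$
On the other hand, $x^e_k=W^{-1}u^e_{k+1}$, and $e^{2u}=(1+x)/(1-x)$ coordinatewise. This field is therefore $\mathbb R(W,z)$. Hence $z$ and the entries of $B=W^{-1}$ are algebraically independent, and $\mathbb R[B,z]$ is a polynomial ring.

In that ring, consider the $2mpE$ elements
$$
1\pm x^e_{k,i}=1\pm\sum_jB_{ij}\,u^e_{k+1,j}(z).
$$
Each has degree exactly one in $B$. In any factorization, one factor is free of $B$ and divides the value at $B=0$, which is $1$. So each is irreducible. Two of them that are proportional must be equal. This forces the same row index $i$ and the same signed vector $\pm u^e_{k+1}$, hence the same $e$, $k$ and sign.

If an integer combination $\sum n^e_{k,i}u^e_{k,i}$ is constant, then so is
$$
\prod\left(\frac{1+x^e_{k,i}}{1-x^e_{k,i}}\right)^{n^e_{k,i}} .
$$
Unique factorization makes every $n^e_{k,i}$ zero. Thus $L=mpE$. Since $\mathbb K(x)=\mathbb K(z)$, the lemma follows. ∎

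### S2. What one exponent determines

Fix one cycle and drop the index $e$. Put
$$
S_k=\operatorname{diag}(1-x_{k,i}^2),\qquad M=S_pW\cdots S_1W,\qquad \chi(\lambda)=\det(\lambda I-M).
$$
The function $\mu$ is an eigenvalue of $M\otimes M$, so it is algebraic over $\mathbb K(x)$. In Lemmas 2 and 3, $\mathbb F$ is any field with $\mathbb K\subset\mathbb F\subset\mathcal M$ over which the $mp$ coordinates $x$ are algebraically independent.

**Lemma 2.** *The polynomial $\chi$ is irreducible over $\mathbb F(x)$.*

*Proof.* By Gauss's lemma, a proper factorization can be taken in $\mathbb F[x][\lambda]$ with monic factors. Substitute $x_1=\dots=x_{p-1}=0$ and write $y=x_p$. We obtain
$$
\psi:=\det\big(\lambda I-\operatorname{diag}(1-y_i^2)A\big)=gh,\qquad A=W^p,
$$
with $g$ and $h$ monic of positive degree in $\lambda$. All entries of $A$ are nonzero elements of $\mathbb K$.

For each $i$ we have $\psi=a+by_i^2$, where $a$ and $b$ are free of $y_i$ and have degrees $m$ and $m-1$ in $\lambda$. If $y_i$ occurred in both factors, $-a/b$ would be the square of a rational function. This is impossible, since its degree in $\lambda$ is one.

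Each factor contains some $y_i$. Otherwise, setting all $y_i=1$ shows that it divides $\lambda^m$, whereas $\psi|_{\lambda=0}\ne0$.

So some $y_i$ occurs only in $g$, and some $y_j$ only in $h$. Set the other variables to $1$, and let $\psi_{st}$ be the value at $y_i=s$, $y_j=t$. Then $\psi_{00}\psi_{11}=\psi_{01}\psi_{10}$, which says
$$
(\lambda-A_{ii})(\lambda-A_{jj})-A_{ij}A_{ji}=(\lambda-A_{ii})(\lambda-A_{jj}).
$$
This contradicts $A_{ij}A_{ji}\neq0$. ∎

For an $\mathbb R$-linear derivation $D$, define
$$
H=DW,\qquad \xi_k=S_k^{-1}Dx_k,\qquad c_k=\xi_k-D(Wx_{k-1}).
$$
One may think of $c_k$ as an infinitesimal bias applied at time $k$. These quantities satisfy
$$
\xi_k=WS_{k-1}\xi_{k-1}+Hx_{k-1}+c_k. \tag{S1}
$$
The determinant of this linear system for $\xi$ is a polynomial in $(W,x)$. It equals $1$ on $x\in\{\pm1\}^{mp}$, so by Lemma 1 it is nonzero in $\mathcal M$. Hence derivations of $\mathbb K(x)$ correspond bijectively to pairs $(H,c)$ with entries in $\mathbb K(x)$.

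The partial derivative $\partial_{ij}$ has $c=0$, so by (S1) it preserves $\mathbb K(x)$. Let $\delta_1,\dots,\delta_{mp}$ be the derivations with $H=0$ and $c$ a unit vector. The $\partial_{ij}$ and the $\delta_a$ form the frame dual to the rational one-forms
$$
dW_{ij},\qquad \frac{dx_{k,i}}{1-x_{k,i}^2}-d(Wx_{k-1})_i .
$$
These forms are closed, so the derivations commute. So do their unique extensions to $\mathbb K(x,\mu)$.

**Lemma 3.** *Let $D$ be an $\mathbb R$-linear derivation of $\mathbb F(x,\mu)$ that preserves $\mathbb F(x)$, and suppose that $H$ and $c$ have entries in $\mathbb F$. If $D\mu=0$, then $H=0$ and $c=0$.*

*Proof.* Embed $\mathbb F(x,\mu)$ in a splitting field of $\chi$ over $\mathbb F(x)$, with Galois group $G$. There $\mu$ is a product of two roots of $\chi$, possibly equal. The extension of $D$ to this field is unique, so it commutes with $G$. By Lemma 2, $G$ is transitive on the roots, and therefore
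$$
\prod_{\sigma\in G}\sigma(\mu)=(\det M)^{2|G|/m}.
$$
It follows that $D\det M=0$. Since $\det M=(\det W)^p\prod_{k,i}(1-x_{k,i}^2)$, we get
$$
2\sum_kx_k^\top\xi_k=p\operatorname{tr}(W^{-1}H).
$$
This is an identity of rational functions of $x$ over $\mathbb F$. By (S1) it can be evaluated on $\{\pm1\}^{mp}$, where every $S_k$ vanishes. Thus
$$
\sum_kx_k^\top(Hx_{k-1}+c_k)
$$
is constant on that cube. For $p\ge3$, the monomials $x_{k,i}x_{k-1,j}$ and $x_{k,i}$ are distinct nonconstant characters of the cube. All their coefficients must vanish. ∎

**Lemma 4.** *(i) If $E\ge m^2$, the Jacobian determinant of $(\mu_1,\dots,\mu_{m^2})$ with respect to $W$ is not identically zero.*

*(ii) Among the derivatives $\partial^\alpha\mu_e$ with $|\alpha|\le mp$ and $e\le E$, there are $mpE$ that are algebraically independent over $\mathbb R$.*

*Proof.* (i) Fix $e\le m^2$. Let $\mathbb F$ be generated over $\mathbb K$ by the coordinates and the functions $\mu$ of the first $e-1$ cycles. This field is preserved by every $\partial_{ij}$, and by Lemma 1 the coordinates of cycle $e$ are independent over it. Linear algebra gives a nonzero $H\in\mathbb F^{m\times m}$ such that $D=\sum H_{ij}\partial_{ij}$ annihilates $\mu_1,\dots,\mu_{e-1}$. By Lemma 3, $D\mu_e\ne0$. So each gradient is independent of the preceding ones.

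(ii) Fix one cycle, and let $\mathbb L\subset\mathbb K(x,\mu)$ be generated over $\mathbb K$ by $\mu$ and all its partial derivatives. We claim that $\mathbb K(x,\mu)$ is algebraic over $\mathbb L$.

If not, some nonzero derivation $D=\sum_ac_a\delta_a$, with $c_a\in\mathbb K(x,\mu)$, vanishes on $\mathbb L$. Choose one with the fewest nonzero coefficients, and scale one coefficient to $1$. Since $\partial_{ij}$ preserves $\mathbb L$, the commutator
$$
[\partial_{ij},D]=\sum_a(\partial_{ij}c_a)\delta_a
$$
also vanishes on $\mathbb L$. It has fewer nonzero coefficients, so it is zero. Hence all $c_a$ are real constants. Lemma 3 with $\mathbb F=\mathbb K$ now gives $c=0$, a contradiction.

Thus $\mathbb L$ has transcendence degree $mp$ over $\mathbb K$. Adjoin the derivatives of $\mu$ order by order. Once a positive order is algebraic over the preceding ones, differentiation shows that all later orders are too. The full degree is therefore reached by order $mp$. Applying this to each cycle, all the $x^e_{k,i}$ are algebraic over $\mathbb K(\partial^\alpha\mu_e:|\alpha|\le mp,\ e\le E)$. Lemma 1 completes the proof. ∎

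### S3. Proofs of Theorem 1 and the Corollary

To handle weights that diverge as $\varepsilon\to0$, we use the o-minimality of the real exponential field [17]. "Definable" refers to this structure. We need four standard consequences [18,19]:

- A definable set without interior is null and nowhere dense.
- A definable family of nonempty sets has a definable selection.
- A definable function of one variable has one-sided limits in $[-\infty,\infty]$.
- A definable map is analytic on each cell of some finite cell decomposition of its domain.

*Step 1: the exceptional sets.* Fix an architecture and integers $P\ge1$, $p\ge3$ and $E\ge1$. Let $\Sigma\subset\mathbb R^E$ consist of the vectors $(|\lambda_1|^2,\dots,|\lambda_E|^2)$ such that, for one choice of weights $\theta\in\mathbb R^N$, each $\lambda_e$ is a multiplier of a nondegenerate fixed point of $F^{Pp}$.

Let $Z$ be the set of invertible $W$ for which $f_W$ has $E$ cycles of period $p$, with all points $\pm x^e_k$ distinct and $(\mu_1,\dots,\mu_E)\in\overline\Sigma$. Both sets are definable. We show that $Z$ is null in each of the cases
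$$
\text{(A)}\quad N<m^2\le E,\qquad\qquad
\text{(B)}\quad qP<m\ \text{ and }\ pE>N\binom{m^2+mp}{m^2}.
$$

Suppose it is not null. By selection and cell decomposition, $Z$ contains an open box $\mathcal U$ on which the cycles and the $\mu_e$ are definable and analytic. Lemma 4 applies on $\mathcal U$ and on every smaller box.

For $(W,\varepsilon)\in\mathcal U\times(0,1)$, definably select weights $\theta$, nondegenerate periodic solutions $r^1,\dots,r^E$ of (1), and squared moduli $\nu_e$ of their multipliers, such that $|\nu_e-\mu_e|<\varepsilon$. After shrinking $\mathcal U$, all these functions are analytic on a box $\mathcal U\times(0,\varepsilon_0)$.

*Step 2: derivatives converge.* Let $g(W,\varepsilon)$ be definable and analytic on such a box, with $g\to0$ pointwise as $\varepsilon\to0$. The pointwise limit of $\partial_{ij}g$ exists in $[-\infty,\infty]$. Suppose it were positive on an open set. By Baire's theorem there would be a ball and an integer $s$ such that $\partial_{ij}g\ge1/s$ on that ball for all $\varepsilon<1/s$. Integrating along a segment contradicts $g\to0$. The same holds for a negative limit, so $\partial_{ij}g\to0$ on a smaller box.

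Apply this finitely many times, starting from $\nu_e-\mu_e$. We may then assume that
$$
\partial^\alpha\nu_e(W,\varepsilon)\longrightarrow\partial^\alpha\mu_e(W)\qquad(W\in\mathcal U,\ |\alpha|\le mp,\ e\le E). \tag{S2}
$$

*Step 3: counting.* Let $r$ denote the $qPpE$ neuron values on the selected solutions. Differentiate (1) with respect to $W_{ij}$, using $\tanh'=1-\tanh^2$. This gives a linear system for $\partial_{ij}r$ whose coefficients are polynomial in $(\theta,r)$. Nondegeneracy says that the homogeneous system has no nonzero periodic solution. Hence
$$
\partial_{ij}r=\sum_{a=1}^NR_a(\theta,r)\,\partial_{ij}\theta_a \tag{S3}
$$
with rational functions $R_a$. Moreover, each $\nu_e$ is an eigenvalue of the tensor square of a monodromy matrix, so it is algebraic over $\mathbb R(\theta,r)$.

In case (A), the $W$-gradients of the $\nu_e$ lie in the span of the $N<m^2$ gradients of the $\theta_a$. So the Jacobian determinant of $(\nu_1,\dots,\nu_{m^2})$ vanishes identically. By (S2), so does that of $(\mu_1,\dots,\mu_{m^2})$. This contradicts Lemma 4(i).

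In case (B), repeated use of (S3) shows that every $\partial^\alpha\nu_e$ with $|\alpha|\le mp$ is algebraic over
$$
\mathbb R\big(r,\ \partial^\alpha\theta:|\alpha|\le mp\big).
$$
This is a field of functions of $(W,\varepsilon)$, and its transcendence degree over $\mathbb R$ is at most
$$
qPpE+N\binom{m^2+mp}{m^2}<mpE .
$$
Take the $mpE$ pairs $(\alpha,e)$ given by Lemma 4(ii). Some nonzero real polynomial annihilates the corresponding $\partial^\alpha\nu_e$ identically in both $W$ and $\varepsilon$. By (S2), it annihilates the $\partial^\alpha\mu_e$, which contradicts their independence.

Let $\mathcal N$ be the union of the singular matrices and the countably many sets $Z$ of types (A) and (B). This is a null set.

*Step 4: a horseshoe has enough cycles.* Let $\Lambda$ have entropy $h>0$. For large multiples $p$ of the period of the subshift, $f_W^p$ has at least $ce^{hp}$ fixed points in $\Lambda$, with $c>0$. Only $O(e^{hp/2})$ of them have a smaller period.

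Since $f_W$ is odd, a cycle of period $p\ge3$ that meets its own negative satisfies $f_W^{p/2}x=-x$. If two such points of $\Lambda$ stay within an expansivity constant for $p/2$ steps, they do so for all time and hence coincide. These points therefore form a separated set of orbit segments of length $p/2$, and there are $O(e^{hp/2})$ of them.

Discard both kinds of points, and keep at most one cycle from each pair $\{\gamma,-\gamma\}$. This leaves $E\ge c'e^{hp}/p$ cycles, with $c'>0$ and all $\pm x^e_k$ distinct. The thresholds for $E$ in (A) and (B) are polynomial in $p$. So if an architecture with $N<m^2$ or $qP<m$ reproduces $\Lambda$, then $W\in\mathcal N$. This proves Theorem 1. ∎

*Proof of the Corollary.* The ridge solution is analytic in $W_{\rm res}$. It is also bounded, because $\beta\|W_{\rm out}\|^2$ is at most the loss of the zero output matrix. So $W_{\rm res}\mapsto W$ is an analytic, bounded perturbation of the identity, and it is onto by Brouwer's theorem. By Sard's theorem its Jacobian determinant is not identically zero. The map is therefore a local diffeomorphism outside a null set, and the preimage of $\mathcal N$ is null. ∎

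*Existence of horseshoes.* Take $W=wc^\top$ with $w=(\delta,2\delta,0,\dots,0)^\top$. Then $s=c^\top x$ evolves by $s\mapsto c_1\tanh\delta s+c_2\tanh2\delta s$. Choose $c_1,c_2$ so that the linear and cubic terms are those of $10(s^3-s)$. The $C^1$ error on $[-2,2]$ is $O(\delta^2)$. This cubic has three expanding branches covering $[-2,2]$, and $f_W$ collapses the directions in $\ker c^\top$. The covering and cone conditions are open, so for small $\delta$ all nearby invertible matrices have a horseshoe.

### S4. Folding a network into one neuron

We say that a family of maps *realizes* a map $g$ if, in suitable affine coordinates, it converges in $C^1$ on compact sets to a map $G$ with two properties. First, $G$ acts as $g$ on an invariant affine subspace. Second, some iterate of $G$ takes all its values in that subspace.

In this situation, finite orbit segments of $g$ are approximated uniformly on compact sets. By the implicit function theorem, any finite set of hyperbolic cycles of $g$ persists. Their multipliers converge to those of $g$, together with additional zeros. Both conclusions pass through successive limits. Storing an extra past value that is never read also adds only zero multipliers.

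**Lemma 5.** *Let $\ell$ be an odd prime and $R=\ell(\ell-1)$. Consider a network without self-connections,*
$$
v_{i,t}=\tanh\Big(b_i+\sum_{j\ne i}\sum_{s=1}^mh_{ijs}v_{j,t-s}\Big),\qquad 1\le i,j\le\ell-2, \tag{S4}
$$
*with values in $(-1,1)$. One step of (S4) is realized by $R$ steps of recursions*
$$
r_k=\tanh\sum_{j=1}^{(m+1)R}c_jr_{k-j}.
$$
*The value $v_{i,t}$ is carried by $r_{tR+a_i}$, where the phases $a_i$ depend only on $\ell$.*

*Proof.* We use Ruzsa's Sidon set [20]. Let $\omega$ be a primitive root modulo $\ell$. For $0\le i\le\ell-2$, define $a_i\in[0,R)$ by
$$
a_i\equiv i\pmod{\ell-1},\qquad a_i\equiv\omega^i\pmod\ell .
$$
For $i\ne j$, the residue of $a_i-a_j$ modulo $R$ determines $i-j$ modulo $\ell-1$ and $\omega^j(\omega^{i-j}-1)$ modulo $\ell$. It therefore determines $(i,j)$.

Every time $k$ is uniquely of the form $a_i+(\ell-1)\kappa$. Call $k$ *active* if $\ell$ divides $\kappa$, and *idle* otherwise. An idle time has the nominal value $(-1)^{\kappa'}$, where $\kappa'\in\{1,\dots,\ell-1\}$ is the residue of $\kappa$. We superpose three groups of weights.

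*Clock.* Put weight $-K$ at the lags $\ell-1$ and $(\ell-1)^2$. These read positions $\kappa-1$ and $\kappa+1$ modulo $\ell$, with the same $i$. At an active time their nominal values are $+1$ and $-1$, and they cancel. At an idle time, either both have the sign opposite to the required one, or one does and the other is active. So if active values have modulus at most $\varrho<1$, the clock input has the required sign and modulus at least $K(1-\varrho)$.

*Connections.* Put weight $h_{ijs}$ at the lag $sR+a_i-a_j$. At time $tR+a_i$ it reads $v_{j,t-s}$. At every other active phase it reads an idle value, because differences are distinct. It contributes there a constant independent of $t$.

*Biases.* The phase $a_0$ will hold the value $1/2$. Add an unknown weight $y_0$ at lag $\ell-1$, and unknown weights $y_i$ at the lags $R+a_i-a_0$ for $i\ge1$. Then $y_0$ contributes $y_0$ at every active phase. For $i\ge1$, $y_i$ contributes $y_i/2$ at phase $a_i$ and $\pm y_i$ at every other active phase.

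Double the columns $i\ge1$ of this linear system and reduce modulo two. The result is triangular with unit diagonal, so the system is invertible. Choose $y$ so that the total constant input is $\operatorname{artanh}(1/2)$ at phase $a_0$ and $b_i$ at phase $a_i$. Note that phase $a_0$ reads no active value.

Now let $K\to\infty$. As coordinates on histories, use the active values and $K^2$ times the deviations of idle values from their nominal values. On compact sets these deviations change the active inputs by $O(1/K)$. New idle deviations, and their derivatives, are exponentially small in $K$. This gives $C^1$ convergence. In the limit, after $(m+1)R$ steps all idle coordinates vanish and all stored values at phase $a_0$ equal $1/2$. On this subspace the active values obey (S4). ∎

### S5. Proof of Theorem 2

We construct a network of the form (S4), with $(1+o(1))\sqrt m$ neurons, that realizes $u\mapsto W\tanh u$ in $T=2m^2+4m$ steps. The substitution $u=Wx$ sends cycles of $f_W$ to cycles of this map with the same multipliers.

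*The machine.* Let $J$ be the least positive integer with $J(J-1)\ge m+1$. Let $(i_b,j_b)$, for $0\le b\le m$, be the first $m+1$ ordered pairs of distinct elements of $\{1,\dots,J\}$. The pair $(i_b,j_b)$ will store column $b$ of $W$, where we add the column $W_{a0}=-\sum_{b\ge1}W_{ab}$.

There are two registers $U,V$ and $J$ storage neurons $z_i$. Their intended equations are
$$
\begin{aligned}
U_t&=A_tU_{t-m}+(1-A_t)V_{t-m},\\
V_t&=A_tV_{t-m}+C_t\,\eta^{-1}\Big(\sum_iz_{i,t-2}-J+1\Big),\\
z_{i,t}&=\begin{cases}\tanh\Big(B_tU_{t-2}+\eta\sum_{j\ne i}\sum_{s=1}^mw_{ijs}(z_{j,t-s}-1)\Big),& i=I_t,\\ 1,& i\ne I_t,\end{cases}
\end{aligned}\tag{S5}
$$
where $\eta>0$ is small. The bits $A_t,B_t,C_t$ and the address $I_t$ have period $T$. With $t_b=(2m+1)b+2$ and $1\le s\le m$, they are defined for $1\le t\le T$ as follows:

- $I_{t_b}=j_b$ and $I_{t_b+s}=i_b$. At all other times $I_t=0$.
- $B_t=1$ exactly at $t_1,\dots,t_m$.
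- $C_t=1$ exactly at the times $t_b+s+2$.
- $A_t=0$ exactly for $T-m<t\le T$.

Set $w_{i_bj_bs}=W_{ab}$, where $a\in\{1,\dots,m\}$ satisfies $a\equiv t_b+s+2\pmod m$. All other $w_{ijs}$ are zero.

*One period.* Call the times congruent to $a$ modulo $m$ *cell* $a$ of a register. Start with $u_a$ in cell $a$ of $U$, with $V=0$, and with all $z_i=1$.

No storage neuron is addressed in the $m$ steps before $t_b$. So at time $t_b$, neuron $j_b$ outputs $x_b=\tanh u_b$, where $x_0=0$. At time $t_b+s$, neuron $i_b$ outputs $\tanh(\eta W_{ab}(x_b-1))$. As $\eta\to0$, this adds $W_{ab}(x_b-1)$ to cell $a$ of $V$.

The last addition occurs at time $2m^2+2m+4$, which is at most $T-m$ because $m\ge4$. Cell $a$ then holds
$$
\sum_{b=0}^mW_{ab}(x_b-1)=(W\tanh u)_a .
$$
The last $m$ steps copy $V$ to $U$ and clear $V$.

*The controller.* We use saturated neurons as Boolean gates, following [21]. A gate is $\tanh(KL)$, where $L$ is affine and has modulus at least one on inputs $\pm1$. Arrange each circuit in layers, one per time step, by inserting copy gates.

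Take a circuit of size $(\log m)^{O(1)}$ and depth $\Delta\ge2$ for addition modulo $T$. Fix one operand to $\Delta\bmod T$ and identify the output layer with the other operand. If the layers are initialized with consecutive counts, this layer displays $t\bmod T$ at every time $t$.

The bits $A,B,C$ and the binary digits of $I$ are obtained from this count by a bounded number of additions, comparisons and divisions with remainder. A second circuit of size $(\log m)^{O(1)}$ computes them. We shift its argument so that they appear two steps before they are needed. No gate has a self-connection.

*The gates in (S5).* There are five terms of the form $g_tY_t$, where $g_t$ is a bit and $Y_t$ is affine in values from times $t-m,\dots,t-2$. For each, add a neuron with output
$$
o_{t-1}=\tanh\big(K(1-g_t)+\eta Y_t\big),
$$
and replace the term by $(o_{t-1}-1+g_t)/\eta$.

A register neuron outputs the hyperbolic tangent of $\eta$ times its right-hand side, and the register's value is that output divided by $\eta$. Storage neuron $i$ receives, as an extra input, $K$ times the Hamming distance between the binary digits of $i$ and $I_t$. This distance is affine in the controller's outputs. All delays lie between $1$ and $m$, and no neuron feeds itself. The network thus has the form (S4), with $J+7+(\log m)^{O(1)}$ neurons.

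*The limits.* Consider the $T$-step map on histories of length $m$. First let $K\to\infty$, measuring the controller's deviations in units of $K^{-2}$. As in Lemma 5, the maps converge in $C^1$ and these deviations are erased. In the limit, every neuron that is switched off outputs exactly $1$.

Next let $\eta\to0$. Use as coordinates the values of $U$, $V$, the $z_i$ and the five normalized terms. The function $\eta^{-1}\tanh(\eta y)$ converges to $y$ in $C^1$ on compact sets. The remaining factor $\eta^{-1}$ in (S5) is used only when $C_t=1$. It then multiplies exactly $\tanh(\eta y)$, where $y$ is the double sum in (S5). So the $T$-step maps converge in $C^1$.

In the limit, whatever the initial state, the last $m$ steps have $V=0$ and $z_i=1$. Each stored normalized term is zero or a copy of a new cell of $U$. The limit therefore takes its values in an affine subspace parametrized by the cells of $U$. By the calculation above, it acts there as $u\mapsto W\tanh u$.

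*Conclusion.* By the prime number theorem, there is an odd prime $\ell=(1+o(1))\sqrt m$ such that $\ell-2$ is at least the number of neurons. Pad the network with disconnected neurons and apply Lemma 5. This gives
$$
d=(m+1)\ell(\ell-1)=(1+o(1))m^2,\qquad P=T\ell(\ell-1)=(2+o(1))m^3 .
$$
Choose $\eta$ small, then the gate gain large, and then the clock gain of Lemma 5 large. Statement (a) follows from the persistence of hyperbolic cycles.

For (b), start from $u=Wx$, moving any initial values $\pm1$ of (S4) slightly into $(-1,1)$. The coordinate $(f_W^tx)_b$ is approximated by storage neuron $j_b$ at time $(t-1)T+t_b$, and this fixes the sampling time $k_b$. Finally, since $W_{\rm in}\ne0$, a choice of $W_{\rm out}$ in (1) produces any prescribed coefficients $c_1,\dots,c_d$. ∎
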